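\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\br}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Lmax}{L_{\max}}

\title{Optimal Multiple Splitting Algorithms for Smooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sharp complexity of parallel splitting methods for minimizing a sum of $K\ge2$ convex functions whose gradients have Lipschitz constants $L_1,\ldots,L_K$. Let $\Lambda=\sum_iL_i$, and let $R$ bound the initial distance to a solution. An explicit algorithm that solves one proximal subproblem per function per round has error at most $\frac12\Lambda R^2\sin^2\frac{\pi}{4N+2}$ after $N$ rounds. If no $L_i$ exceeds $\Lambda/2$, this is exactly the minimax error for every $N$, even among randomized algorithms that make many adaptive calls in each round. Beyond that threshold, $\Lambda$ is replaced by $4\Lmax(\Lambda-\Lmax)/\Lambda$, and we determine the optimal number of rounds up to an absolute additive constant. Asymptotically, these bounds improve the one for the fast multiple splitting algorithm of Goldfarb and Ma by a factor of at least $128/\pi^2$, and those for the optimized gradient method and OptISTA by a factor of at least $32/\pi^2$. We also find the sharp leading constant when functions with equal $L_i$ are processed cyclically by fewer than $K$ processors.
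\end{abstract}

\section{Introduction}
Objectives in imaging, location theory and distributed learning are often assembled from several convex terms, each of which is easy to handle alone. This leads to the problem
\begin{equation}\label{prob}
\min_{x\in\br^n}\ F(x)\equiv\sum_{i=1}^Kf_i(x),
\end{equation}
where $f_i$ is convex and $\nabla f_i$ is $L_i$-Lipschitz. A multiple splitting algorithm assigns each $f_i$ to a processor. The processors work simultaneously and then exchange their results. We call one such phase a \emph{round}, and we ask how small the error can be made in $N$ rounds. Throughout, $\Lambda=\sum_iL_i$, $\Lmax=\max_iL_i$, and $R$ bounds the distance from the starting point to a minimizer.

Goldfarb and Ma \cite[Theorem 3.2]{GM} proved that $k$ iterations of their algorithm FaMSA produce a point with error at most $2(K-1)\Lmax R^2/(k+1)^2$. An iteration takes two rounds, one for gradients and one for proximal subproblems. Their analysis builds on Nesterov's acceleration \cite{Nes} and on FISTA \cite{BT}. They suggested that solving a subproblem for every $f_i$ should save iterations, but their bound does not exhibit such a saving.

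Better constants have since come from performance estimation \cite{DT}. The optimized gradient method (OGM) \cite{KF} has error at most $\Lambda R^2/(N+1)^2$. Drori \cite{Dro} proved it exactly optimal among deterministic methods that see $N$ values and gradients of $F$. OptISTA \cite{JDR} is exactly optimal when one term is accessed through its proximal map and the rest through their total gradient. Neither lower bound covers methods that use the proximal map of every term. For such methods, accelerated rates are known for primal-dual and Douglas--Rachford schemes \cite{CP,PSB,BS}. Recent sharp results on two-term problems, such as \cite{BR,UTDT}, concern strongly convex objectives. For \eqref{prob} with equal $L_i$, the order $1/N^2$ cannot be improved by local computation \cite{AS,WS,WPS,Pat}, but these lower bounds leave the constant open. Gradient sliding \cite{LO,KB} has a different aim, which is to save calls to individual terms.

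In this paper we find the optimal constant and its dependence on all of the $L_i$. Put
\begin{equation}\label{Lstar}
\Delta=\max\Big\{0,\frac{2\Lmax}{\Lambda}-1\Big\},\qquad
L_\star=(1-\Delta^2)\Lambda=
\begin{cases}\Lambda,&\Lmax\le\Lambda/2,\\ 4\Lmax(\Lambda-\Lmax)/\Lambda,&\Lmax>\Lambda/2.\end{cases}
\end{equation}
Let $\Err_N$ be the minimax error after $N$ rounds (Definition \ref{def:model}). Our main result, Theorem \ref{thm:main}, states that
\[
\Err_N=\frac{\Lambda R^2}{2}\sin^2\frac{\pi}{4N+2}\quad\text{for all $N\ge1$ if }\Lmax\le\frac\Lambda2,
\]
and gives two-sided bounds for the remaining case. They imply that, for all $L_1,\ldots,L_K$, the optimal number of rounds for error $\epsilon$ is
\[
\frac\pi4\sqrt{\frac{L_\star R^2}{2\epsilon}}+O(1),
\]
where the $O(1)$ term is bounded by an absolute constant. The coefficients of $R^2/N^2$, as $N\to\infty$, compare as follows.
\begin{center}
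\begin{tabular}{c|c|c|c}
FaMSA \cite{GM}&OGM \cite{KF}&OptISTA \cite{JDR}&This paper (optimal)\\\hline
$8(K-1)\Lmax$&$\Lambda$&$4(\Lambda-\Lmax)$&$\pi^2L_\star/32$
\end{tabular}
\end{center}
Here OptISTA uses the proximal map of the term with the largest $L_i$; like FaMSA, it takes two rounds per iteration. Since $L_\star\le\min\{2(K-1)\Lmax,\ \Lambda,\ 4(\Lambda-\Lmax)\}$, the gain is at least $128/\pi^2>12.9$ over FaMSA and at least $32/\pi^2>3.2$ over the other two. In particular, splitting provably goes below Drori's bound for gradient methods, for every $K$.

We also treat $K=pB$ functions with equal $L_i$ that are visited cyclically, $p$ at a time. The sharp coefficient is then $\pi^2(B^2+2)\Lambda/96$ for $p\ge2$ and $\pi^2(B^2-1)\Lambda/96$ for $p=1$, against $B^2\Lambda$ for OGM. This statement concerns the cyclic order; random sampling of the terms is a different model \cite{WS}.

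Several tools are borrowed. The upper bounds use the interpolation inequality \cite{Nes,THG} and an induction in the spirit of Nesterov's estimate functions. The lower bounds use chains shared among processors \cite{AS,WS}, randomly oriented maxima of shifted linear forms \cite{Nem}, and smoothing by infimal convolution \cite{GN}. What we add is the choice of algorithms and hard instances that makes the two sides meet.

Section \ref{sec:class} introduces a class of algorithms whose analysis reduces to scalar inequalities. Section \ref{sec:opt} selects their parameters. Section \ref{sec:lower} proves the matching lower bounds. Section \ref{sec:inexact} shows that local gradient steps can replace the proximal subproblems, and Section \ref{sec:concl} concludes.

\section{A class of weighted multiple splitting algorithms}\label{sec:class}
The following is in force throughout.

\begin{assumption}\label{ass}
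We have $K\ge2$. Each $f_i:\br^n\to\br$ is convex and has an $L_i$-Lipschitz gradient, where $L_i>0$ is known. The function $F$ has a minimizer $x^*$ with $\|x^*\|\le R$. The starting point has been translated to the origin.
\end{assumption}

\begin{definition}\label{def:model}
A \emph{call} to $f_i$ takes $z\in\br^n$ and $\gamma\ge0$. It returns the unique solution $x=\prox_{\gamma f_i}(z)$ of $x+\gamma\nabla f_i(x)=z$, together with $f_i(x)$ and $\nabla f_i(x)$. Thus $\gamma=0$ is a gradient evaluation.

Fix $N,M\ge1$ and sets $T_i\subseteq\{0,\ldots,N-1\}$. In each round $k\in T_i$, an algorithm makes at most $M$ calls to $f_i$. Each call may depend measurably on a common random seed, on all answers from earlier rounds, and on the earlier answers for $f_i$ in round $k$. The output $y$ may depend on the seed and all answers. We set
\[
\Err_N=\sup_n\ \inf_{\text{algorithms}}\ \sup_{f_1,\ldots,f_K}\ \mathbb E\,[F(y)-F(x^*)],
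\]
where the instances satisfy Assumption \ref{ass}. Unless stated otherwise, $T_i=\{0,\ldots,N-1\}$ for all $i$.
\end{definition}

Our upper bounds need only $M=1$, while our lower bounds hold for every $M$.

Let $m_i=L_i/\Lambda$. For any $K$-tuple $u=(u_i)$ write $\bar u=\sum_im_iu_i$. Define
\[
g_i(x)=\frac{\nabla f_i(x)}{L_i},\qquad v_i(x)=x-g_i(x).
\]
For points $x_{i,k}$ we abbreviate $g_{i,k}=g_i(x_{i,k})$ and $v_{i,k}=v_i(x_{i,k})$. By \cite[Theorem 2.1.5]{Nes},
\begin{equation}\label{interp}
D_i(x,y):=\frac{f_i(x)-f_i(y)}{L_i}-\ip{g_i(y)}{x-y}-\frac12\|g_i(x)-g_i(y)\|^2\ge0\quad\text{for all }x,y.
\end{equation}

\begin{lemma}\label{lem:key}
Let $y$ and $x_{i,k}$ be arbitrary points, and let $w_{i,k}\ge0$ satisfy $\sum_kw_{i,k}\le1$ for each $i$. Put $a_i=g_i(y)$ and $u_i=v_i(x^*)$. Then $\bar u=x^*$ and
\[
\frac2\Lambda\big(F(y)-F(x^*)\big)\le2\ip{\bar a}{y}+\|\bar u\|^2-\sum_im_i\|a_i+u_i\|^2
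+2\sum_{i,k}m_iw_{i,k}\ip{g_{i,k}-a_i}{v_{i,k}-u_i}.
\]
\end{lemma}

\begin{proof}
Since $\nabla F(x^*)=0$, we have $\bar u=x^*$ and $g_i(x^*)=\bar u-u_i$. The definition of $D_i$ gives
\begin{align*}
\frac2\Lambda\big(F(y)-F(x^*)\big)&=2\ip{\bar a}{y-\bar u}-\sum_im_i\|a_i+u_i-\bar u\|^2-2\sum_im_iD_i(x^*,y)\\
&=2\ip{\bar a}{y}+\|\bar u\|^2-\sum_im_i\|a_i+u_i\|^2-2\sum_im_iD_i(x^*,y).
\end{align*}
Direct expansion shows that
\[
D_i(x^*,x_{i,k})+D_i(x_{i,k},y)-D_i(x^*,y)=\ip{g_{i,k}-a_i}{v_{i,k}-u_i}.
\]
By \eqref{interp}, $-D_i(x^*,y)$ is at most each of these inner products, and it is also at most $0$. Average these bounds with the weights $w_{i,k}$ and $1-\sum_kw_{i,k}$.
\end{proof}

\begin{definition}\label{def:adm}
The parameters of our algorithms are $\lambda>0$, numbers $\rho_{i,k}\ge1$ for $k<N$, and numbers $1=c_{i,0}\ge c_{i,1}\ge\cdots\ge c_{i,N}\ge0$. We require $w_{i,k}:=c_{i,k}-c_{i,k+1}$ to vanish for $k\notin T_i$. For real $a,u$ let $Q_{i,N}(a,u)=a^2+2c_{i,N}au+u^2$, and for $k<N$ let
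\begin{align*}
Q_{i,k}(a,u)&=a^2+2c_{i,k}au+u^2-\frac{w_{i,k}}{2\rho_{i,k}}(u+\rho_{i,k}a)^2\\
&=\Big(1-\frac{w_{i,k}\rho_{i,k}}2\Big)a^2+(c_{i,k}+c_{i,k+1})au+\Big(1-\frac{w_{i,k}}{2\rho_{i,k}}\Big)u^2.
\end{align*}
The parameters are \emph{admissible} if
\begin{equation}\label{adm}
\sum_im_iQ_{i,k}(a_i,u_i)\ge(1-\lambda)\bar u^2
\end{equation}
holds for all $a,u\in\br^K$ with $\bar a=0$ when $k<N$, and for all $a,u\in\br^K$ when $k=N$.
\end{definition}

Summing over coordinates extends \eqref{adm} to vectors $a_i,u_i\in\br^n$.

\begin{algo}[Weighted multiple splitting]\label{alg}
Set $G_i=V_i=0$ for all $i$. For $k=0,\ldots,N$:
\begin{itemize}
\item Find $a_i^k,u_i^k,y^k\in\br^n$ such that $\bar a^k=0$ and
\begin{equation}\label{system}
a_i^k+c_{i,k}u_i^k+V_i=y^k,\qquad u_i^k+c_{i,k}a_i^k+G_i=(1-\lambda)\bar u^k,\qquad i=1,\ldots,K.
\end{equation}
\item If $k=N$, return $y^N$.
\item For all $i$ with $w_{i,k}>0$, in parallel, compute
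\[
z_{i,k}=u_i^k+\rho_{i,k}a_i^k,\qquad x_{i,k}=\prox_{(\rho_{i,k}-1)f_i/L_i}(z_{i,k}),
\]
and add $w_{i,k}g_{i,k}$ to $G_i$ and $w_{i,k}v_{i,k}$ to $V_i$.
\end{itemize}
\end{algo}

The system \eqref{system} has scalar coefficients that are known in advance, and solving it requires no calls.

\begin{theorem}\label{thm:class}
For admissible parameters, Algorithm \ref{alg} is well defined and
\[
F(y^N)-F(x^*)\le\tfrac12\lambda\Lambda\|x^*\|^2.
\]
\end{theorem}

\begin{proof}
Let $Z=\{(a,u)\in(\br^n)^{2K}:\bar a=0\}$ and
\[
\Psi_k(a,u)=\sum_im_i\|a_i+u_i\|^2-(1-\lambda)\|\bar u\|^2-2\sum_i\sum_{j<k}m_iw_{i,j}\ip{g_{i,j}-a_i}{v_{i,j}-u_i}.
\]
The homogeneous quadratic part of $\Psi_k$ is
\begin{equation}\label{qk}
q_k(a,u)=\sum_im_i\big(\|a_i\|^2+2c_{i,k}\ip{a_i}{u_i}+\|u_i\|^2\big)-(1-\lambda)\|\bar u\|^2.
\end{equation}
By \eqref{adm}, every $q_k$ is nonnegative on $Z$, and $q_N$ is nonnegative everywhere. Equations \eqref{system} say that the gradient of $\Psi_k(a,u)-2\ip{\bar a}{y^k}$ vanishes at $(a^k,u^k)\in Z$. They therefore characterize the minimizers of $\Psi_k$ on $Z$.

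We show by induction that $\Psi_k\ge0$ on $Z$. This holds for $\Psi_0=q_0$. If it holds for $k$, then the quadratic $\Psi_k$ attains its minimum on $Z$. Hence \eqref{system} is solvable, and
\[
\Psi_k(a,u)\ge q_k(a-a^k,u-u^k)\quad\text{on }Z.
\]
Let $k<N$ and $w_{i,k}>0$. The definition of $x_{i,k}$ means that $v_{i,k}+\rho_{i,k}g_{i,k}=u_i^k+\rho_{i,k}a_i^k$. Since $4\rho\ip{s}{t}\le\|t+\rho s\|^2$, it follows that
\[
2\ip{g_{i,k}-a_i}{v_{i,k}-u_i}\le\frac1{2\rho_{i,k}}\big\|(u_i-u_i^k)+\rho_{i,k}(a_i-a_i^k)\big\|^2.
\]
The last two displays and \eqref{adm}, applied to $(a-a^k,u-u^k)$, give $\Psi_{k+1}\ge0$ on $Z$.

The function $\Psi_N(a,u)-2\ip{\bar a}{y^N}$ is convex on the whole space. It is stationary at $(a^N,u^N)$, where its value is nonnegative, so it is nonnegative everywhere. Lemma \ref{lem:key} with $y=y^N$ now yields
\[
\frac2\Lambda\big(F(y^N)-F(x^*)\big)\le\lambda\|x^*\|^2+2\ip{\bar a}{y^N}-\Psi_N(a,u)\le\lambda\|x^*\|^2.\qedhere
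\]
\end{proof}

\section{A class of optimal multiple splitting algorithms}\label{sec:opt}
We shall verify \eqref{adm} mostly with the following lemma.

\begin{lemma}\label{lem:crit}
Let $Q_1,\ldots,Q_K$ be quadratic forms on $\br^2$. Suppose that $\mu\in\br$ and $\zeta_i\ge0$ satisfy $(1-\lambda)(1+\bar\zeta)\le1$ and
\begin{equation}\label{crit}
(\mu a+u)^2\le(1+\zeta_i)Q_i(a,u)\quad\text{for all }a,u\in\br\text{ and all }i.
\end{equation}
Then $\sum_im_iQ_i(a_i,u_i)\ge(1-\lambda)\bar u^2$ whenever $\mu\bar a=0$. Moreover:
\begin{itemize}
\item[(a)] Let $0<\theta\le\psi\le\pi/2-\theta$. If $c_{i,k}=\cos(\psi-\theta)$, $c_{i,k+1}=\cos(\psi+\theta)$ and $\rho_{i,k}=\sin\psi/\sin\theta$, then $\rho_{i,k}\ge1$, and $Q_{i,k}$ satisfies \eqref{crit} with $\mu=\cos\psi/\cos\theta$ and $\zeta_i=\tan^2\theta$.
\item[(b)] The form $a^2+2au\cos\phi+u^2$ satisfies \eqref{crit} if $(\mu-\cos\phi)^2\le\zeta_i\sin^2\phi$.
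\end{itemize}
\end{lemma}

\begin{proof}
If $\mu\bar a=0$, the Cauchy--Schwarz inequality gives
\[
\bar u^2=\Big(\sum_im_i(\mu a_i+u_i)\Big)^2\le(1+\bar\zeta)\sum_im_iQ_i(a_i,u_i).
\]
In (a), $w_{i,k}=2\sin\psi\sin\theta$, so $Q_{i,k}=(a\cos\psi+u\cos\theta)^2$. In (b), the form equals $(u+a\cos\phi)^2+(a\sin\phi)^2$, and $|\mu a+u|\le|u+a\cos\phi|+\sqrt{\zeta_i}\,|a\sin\phi|$. Apply Cauchy--Schwarz again.
\end{proof}

\begin{theorem}\label{thm:trig}
Let $\theta=\pi/(4N+2)$. The parameters
\[
\lambda=\sin^2\theta,\qquad c_{i,k}=\cos2k\theta,\qquad\rho_{i,k}=\frac{\sin(2k+1)\theta}{\sin\theta}
\]
are admissible for all $L_1,\ldots,L_K$. With them, Algorithm \ref{alg} satisfies
\[
F(y^N)-F(x^*)\le\frac{\Lambda\|x^*\|^2}2\sin^2\frac\pi{4N+2}.
\]
\end{theorem}

\begin{proof}
Take $\zeta_i=\tan^2\theta$, so that $(1-\lambda)(1+\bar\zeta)=1$. For $k<N$ use Lemma \ref{lem:crit}(a) with $\psi=(2k+1)\theta$. For $k=N$ use part (b) with $\mu=0$ and $\phi=2N\theta=\pi/2-\theta$.
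\end{proof}

\begin{remark}
For these parameters \eqref{system} can be solved by hand. Dropping the index $i$ from $c$ and $\rho$, we get $z_{i,0}=0$ and, for $1\le k<N$,
\[
z_{i,k}=-\frac{\bar G}\lambda+\frac{(\rho_kc_k-1)(G_i-\bar G)+(c_k-\rho_k)(V_i-\bar V)}{1-c_k^2}.
\]
The output is $y^N=\bar V-\bar G/\sin\theta$. Thus each processor keeps two vectors, and only two averages are exchanged per round.
\end{remark}

\subsection{A variant for a dominant function}
When one constant exceeds the sum of the others, it pays to give that function its own parameters.

\begin{theorem}\label{thm:dom}
If $\Lmax>\Lambda/2$ and $N\ge3$, there are admissible parameters for which Algorithm \ref{alg} satisfies
\[
F(y^N)-F(x^*)\le\frac{L_\star\|x^*\|^2}2\sin^2\frac\pi{4N-2}.
\]
\end{theorem}

\begin{proof}
Assume $L_1=\Lmax$ and put
\begin{equation}\label{tau}
\beta=m_1,\qquad\alpha=1-\beta,\qquad\tau_1=2\alpha,\qquad\tau_i=2\beta\quad(i\ge2).
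\end{equation}
Then $\Delta=\beta-\alpha$ and $L_\star=4\alpha\beta\Lambda$.

\emph{The parameters.} For $\theta\in[0,\pi/8]$ let $S=\sin^2\theta$, and define $\phi_1\in[0,\pi/2]$ by $\cos\phi_1=(1-S)/\sqrt{1+S}$. Let $\phi_k=\phi_1+2(k-1)\theta$. By continuity we can fix $\theta\in(0,\pi/8)$ with $\phi_N=\pi/2$. Since $S<3/13$,
\[
\sin^2\phi_1=\frac{S(3-S)}{1+S}\ge\frac94S\ge\sin^2\frac{3\theta}2.
\]
Hence $\phi_1\ge3\theta/2$, and so $\theta\le\pi/(4N-1)$. Define $\lambda\in(0,S]$ and $\kappa_i>0$ by
\[
\frac\lambda{(1-\lambda)^2}=\frac{4\alpha\beta S}{(1-S)^2},\qquad
\kappa_1^2=\frac{1+\lambda\beta/\alpha}{1+S},\qquad
\kappa_i^2=\frac{1+\lambda\alpha/\beta}{1+S}\quad(i\ge2).
\]
The identity $(1+\lambda\beta/\alpha)(1+\lambda\alpha/\beta)=(1-\lambda)^2+\lambda/(\alpha\beta)$ gives
\begin{equation}\label{kk}
(1-S)\kappa_1\kappa_2=1-\lambda.
\end{equation}
Set $c_{i,0}=\rho_{i,0}=1$ and
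\[
c_{i,k}=\kappa_i\cos\phi_k\quad(1\le k\le N),\qquad
\rho_{i,k}=\frac{\sin(\phi_k+\theta)}{\tau_i\kappa_i\sin\theta}\quad(1\le k<N).
\]
We have $\rho_{i,k}\ge1$, because $\tau_i\kappa_i\le2$ and $\sin(\phi_k+\theta)\ge\sin(5\theta/2)\ge2\theta$ for $\theta\le\pi/11$. By \eqref{kk},
\[
c_{1,1}=\frac{1-\lambda}{\sqrt{1+\lambda\alpha/\beta}},\qquad c_{i,1}=\frac{1-\lambda}{\sqrt{1+\lambda\beta/\alpha}}\quad(i\ge2).
\]
Thus each sequence $c_{i,k}$ decreases from $1$ to $c_{i,N}=0$. In particular, \eqref{adm} holds for $k=N$.

\emph{The case $k=0$.} Here $Q_{i,0}=\frac12(1+c_{i,1})(a+u)^2$, so \eqref{crit} holds with $\mu=1$ and $1+\zeta_i=2/(1+c_{i,1})$. The bounds $2/(1+c)\le\frac12(1+1/c)$ and $\sqrt{1+t}\le1+t/2$ give
\[
1+\bar\zeta\le\frac12\Big(1+\frac{1+\lambda/2}{1-\lambda}\Big)\le\frac1{1-\lambda}.
\]
So Lemma \ref{lem:crit} applies.

\emph{The case $1\le k<N$.} With $\psi=\phi_k+\theta$,
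\[
Q_{i,k}(a,u)=\Big(1-\frac{\sin^2\psi}{\tau_i}\Big)a^2+2\kappa_i\cos\psi\cos\theta\,au+(1-\tau_i\kappa_i^2S)u^2.
\]
The forms with $i\ge2$ coincide, and they are positive semidefinite. Indeed, the coefficient of $a^2$ is at least $\cos^2\psi$. The coefficient of $u^2$ is at least $\kappa_2^2\cos^2\theta$, since this amounts to $\kappa_2^2(1+\Delta S)\le1$, and
\[
(1+\lambda\alpha/\beta)(1+\Delta S)\le1+\frac{\alpha S}\beta+\frac{\Delta S}\beta=1+S.
\]
By Jensen's inequality it suffices to check \eqref{adm} when the pairs $(a_i,u_i)$, $i\ge2$, are all equal. Write $a_2=t/\alpha$, $a_1=-t/\beta$ and $r_i=\kappa_iu_i$. The definition of $\kappa_i$ and \eqref{kk} give
\[
\alpha u_2^2+\beta u_1^2-(1-\lambda)\bar u^2=\alpha\beta\big[(1+S)(r_1^2+r_2^2)-2(1-S)r_1r_2\big].
\]
Therefore
\begin{align*}
\sum_im_iQ_{i,k}(a_i,u_i)-(1-\lambda)\bar u^2
&=\frac{t^2\cos^2\psi}{\alpha\beta}+2t(r_2-r_1)\cos\psi\cos\theta+\alpha\beta(1-S)(r_2-r_1)^2\\
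&=\frac1{\alpha\beta}\big(t\cos\psi+\alpha\beta(r_2-r_1)\cos\theta\big)^2\ge0.
\end{align*}

\emph{The size of $\lambda$.} Let $\theta'=\pi/(4N-1)$ and $\theta''=\pi/(4N-2)$. Then $\theta''-\theta'=\theta'\theta''/\pi$ and $\cos\theta''\ge\cos(\pi/10)>\pi^2/11\ge\pi\theta'$. Hence
\[
\sin\theta''-\sin\theta'\ge(\theta''-\theta')\cos\theta''\ge(\theta')^2\theta''\ge\sin^2\theta'\sin\theta''.
\]
This says that $\sin\theta'/\cos^2\theta'\le\sin\theta''$. As $\theta\le\theta'$, we get $\lambda\le4\alpha\beta S/(1-S)^2\le4\alpha\beta\sin^2\theta''$. Theorem \ref{thm:class} completes the proof.
\end{proof}

\subsection{A variant for fewer processors}
Let $K=pB$ with $B\ge2$, and let all $L_i$ be equal. Divide the indices into blocks $0,\ldots,B-1$ of size $p$, and let $b(i)$ be the block containing $i$. In the \emph{cyclic model}, $T_i$ consists of the rounds $k\equiv b(i)\pmod B$. Put
\[
\nu=\frac{B^2-1}{12}\quad\text{if }p=1,\qquad\nu=\frac{B^2+2}{12}\quad\text{if }p\ge2.
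\]
We shall use the identities
\begin{equation}\label{sums}
\frac1B\sum_{j=0}^{B-1}\Big(j-\frac{B-1}2\Big)^2=\frac{B^2-1}{12},\qquad
\frac1B\bigg[\frac{B^2}4+\sum_{j=1}^{B-1}\Big(j-\frac B2\Big)^2\bigg]=\frac{B^2+2}{12}.
\end{equation}

\begin{theorem}\label{thm:cycup}
In the cyclic model with fixed $p$ and $B$, there are admissible parameters with $\lambda\le(\pi^2\nu/4+o(1))/N^2$ as $N\to\infty$.
\end{theorem}

\begin{proof}
Fix $\ell>\pi/2$ and a $C^2$ function $\chi$ with $0\le\chi'\le\ell$, equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. It suffices to obtain $\lambda=\nu\ell^2N^{-2}+CN^{-3}$ for all large $N$, where $C$ is a sufficiently large constant. All error terms below are uniform in $k$.

Let $N'=N-B+1$ and $t_k=\chi(k/N')$. For the block called in round $k$, put
\[
c_{i,k}=\cos t_{k+1-B},\qquad c_{i,k+1}=\cos t_{k+1}.
\]
The idle blocks then have the values $\cos t_{k+2-B},\ldots,\cos t_k$. All $c_{i,N}$ vanish, so \eqref{adm} holds for $k=N$.

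Fix $k<N$, and write $t_{k+1-B}=\psi-\theta$ and $t_{k+1}=\psi+\theta$. If $\theta=0$, Lemma \ref{lem:crit}(b) applies to all indices with $\mu=\cos\psi$ and $\zeta_i=0$. So assume $\theta>0$. In Cases 1 and 2 we treat the called block by Lemma \ref{lem:crit}(a), which fixes $\rho_{i,k}$ and $\mu=\cos\psi/\cos\theta$, and we treat the idle blocks by part (b). It is then enough to show $\bar\zeta\le\lambda$.

\emph{Case 1: $\chi'(k/N')<\ell/2$.} Every idle angle $\phi$ lies in $[\psi-\theta,\psi+\theta]$, so $\cos(\phi+\theta)\le\cos\psi\le\cos(\phi-\theta)$. Dividing by $\cos\theta$ gives $|\mu-\cos\phi|\le\tan\theta\sin\phi$. Thus we may take all $\zeta_i=\tan^2\theta$. Since $B^2/16\le\nu$,
\[
\bar\zeta\le\frac{B^2\ell^2}{16N^2}+O(N^{-3})\le\lambda.
\]

\emph{Case 2: $\chi'(k/N')\ge\ell/2$ and $p\ge2$.} On the compact set $\{\chi'\ge\ell/2\}$ the function $\chi$ is bounded away from zero. Up to $O(N^{-2})$, the angles $t_{k+1-B},\ldots,t_{k+1}$ form an arithmetic progression with difference $\eta=\chi'(k/N')/N$. Also $\mu=\cos\psi+O(N^{-2})$. For each idle angle $\phi$ we therefore have
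\[
\frac{\mu-\cos\phi}{\sin\phi}=\phi-\psi+O(N^{-2}).
\]
The second identity in \eqref{sums} gives $\bar\zeta=\nu\eta^2+O(N^{-3})\le\lambda$.

\emph{Case 3: $\chi'(k/N')\ge\ell/2$ and $p=1$.} Consider the forms $q_k$ and $q_{k+1}$ of \eqref{qk} with $n=1$. For each of them, apply Lemma \ref{lem:crit}(b) to all $B$ indices, with $\mu$ the cosine of the mean of the $B$ angles. The expansion of Case 2 and the first identity in \eqref{sums} give $\bar\zeta\le\lambda$. Hence both forms are nonnegative on $\{\bar a=0\}$.

Let $i$ be the called index and $d=m_iw_{i,k}$, so that $q_{k+1}=q_k-2da_iu_i$. Minimizing $q_k$ over the other variables, subject to $\bar a=0$, leaves a form $r_{11}a_i^2+2r_{12}a_iu_i+r_{22}u_i^2$. Put $r=\sqrt{r_{11}r_{22}}$. Nonnegativity of $q_k$ and $q_{k+1}$ gives $|r_{12}|\le r$ and $|r_{12}-d|\le r$, that is, $|r_{12}-d/2|\le r-d/2$. In particular $r\ge d/2>0$. Choose $\rho_{i,k}=\rho=\sqrt{r_{11}/r_{22}}$. Subtracting $\frac d{2\rho}(u_i+\rho a_i)^2$ from the form leaves
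\[
(r-d/2)(\rho a_i^2+u_i^2/\rho)+2(r_{12}-d/2)a_iu_i\ge0,
\]
which proves \eqref{adm}. Finally, testing $q_k$ at $a=0$, $u=(1,\ldots,1)$ shows that $r_{22}\le\lambda$. So $\rho=r/r_{22}\ge d/(2\lambda)$. This exceeds $1$ for large $N$, since in the present case $d$ is at least a positive constant times $1/N$.
\end{proof}

\subsection{A variant that does not need the number of rounds}
Unlike FaMSA, the preceding algorithms need $N$ in advance. At a small cost this can be avoided by a Peaceman--Rachford iteration with growing steps, an idea related to the variable steps in \cite{CP,BS}. Start from $z_{i,0}=0$ and, for $k\ge0$, compute
\[
x_{i,k}=\prox_{kf_i/L_i}(z_{i,k}),\qquad r_{i,k}=z_{i,k}-(2k+1)g_{i,k},\qquad z_{i,k+1}=2\bar r_k-r_{i,k}.
\]

\begin{theorem}\label{thm:any}
For every $N\ge1$, the point $y=N^{-2}\sum_{k<N}(2k+1)\bar x_k$ satisfies
$F(y)-F(x^*)\le\Lambda\|x^*\|^2/(2N^2)$.
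\end{theorem}

\begin{proof}
Write $\tilde u_i=u_i-\bar u$ for any tuple $u$. Let $a_i=g_i(y)$, $e_{i,k}=\tilde g_{i,k}-\tilde a_i$ and $d_{i,k}=\tilde z_{i,k}-k\tilde a_i$. Average the inequalities $D_i(x^*,x_{i,k})+D_i(x_{i,k},y)\ge0$ with the weights $m_i$, and use
\[
\sum_im_i\|g_{i,k}-g_i(x^*)\|^2\ge\|\bar g_k\|^2,\qquad\sum_im_i\|g_{i,k}-a_i\|^2\ge\sum_im_i\|e_{i,k}\|^2.
\]
Since $\bar x_k=\bar z_k-k\bar g_k$ and $\tilde x_{i,k}=d_{i,k}-ke_{i,k}$, the result is
\begin{align*}
\frac{F(y)-F(x^*)}\Lambda\le{}&\ip{\bar a}{y-\bar x_k}+\ip{\bar g_k}{\bar z_k-x^*}-(k+\tfrac12)\|\bar g_k\|^2\\
&+\sum_im_i\big(\ip{e_{i,k}}{d_{i,k}}-(k+\tfrac12)\|e_{i,k}\|^2\big).
\end{align*}
Now $\bar z_{k+1}=\bar z_k-(2k+1)\bar g_k$ and $d_{i,k+1}=(2k+1)e_{i,k}-d_{i,k}$. With $W_k=\|\bar z_k-x^*\|^2+\sum_im_i\|d_{i,k}\|^2$, the right side therefore equals $\ip{\bar a}{y-\bar x_k}+(W_k-W_{k+1})/(4k+2)$. Multiply by $2k+1$ and sum over $k<N$. The terms with $\bar a$ cancel, and $W_0=\|x^*\|^2$.
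\end{proof}

\section{Lower bounds for multiple splitting algorithms}\label{sec:lower}
We first reduce the construction of hard instances to the choice of finitely many vectors.

\begin{definition}\label{def:conf}
A \emph{configuration} consists of a finite-dimensional Euclidean space $E=E_0\oplus\cdots\oplus E_N$, with orthogonal summands, and vectors $a_i,u_i\in E$ for $i=1,\ldots,K$, such that $\bar a\in E_N$. Denote the components in $E_k$ by $a_{i,k}$ and $u_{i,k}$. Let $T_i^+=T_i\cup\{N\}$, $H_{i,N}=\ip{a_i}{u_i}$, and
\begin{align*}
H_{i,k}&=\sum_{j<k}\ip{a_{i,j}}{u_{i,j}}+\tfrac12\big(\ip{a_{i,k}}{u_{i,k}}-\|a_{i,k}\|\|u_{i,k}\|\big)\qquad(k<N),\\
J_\lambda&=\sum_im_i\Big(\|a_i\|^2+\|u_i\|^2+2\max_{k\in T_i^+}H_{i,k}\Big)-(1-\lambda)\|\bar u\|^2.
\end{align*}
\end{definition}

\begin{lemma}\label{lem:hard}
If $0<\lambda<1$ and some configuration has $J_\lambda<0$, then $\Err_N\ge\frac12\lambda\Lambda R^2$. This remains true if $M$ depends on $n$ and $\log M=o(n)$.
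\end{lemma}

\begin{proof}
\emph{Step 1: nested projections.} For $k<N$ there is an orthogonal projection $\Pi_{i,k}$ in $E_k$ with
\[
\ip{\Pi_{i,k}a_{i,k}}{u_{i,k}}=\tfrac12\big(\ip{a_{i,k}}{u_{i,k}}-\|a_{i,k}\|\|u_{i,k}\|\big).
\]
Take $\Pi_{i,k}=0$ if the right side vanishes. Otherwise project onto the line spanned by $a_{i,k}/\|a_{i,k}\|-u_{i,k}/\|u_{i,k}\|$. Let $P_{i,k}$ be the orthogonal projection onto $E_0\oplus\cdots\oplus E_{k-1}\oplus\operatorname{range}\Pi_{i,k}$, and let $P_{i,N}=I$. Then $\ip{P_{i,k}a_i}{u_i}=H_{i,k}$, and
\begin{equation}\label{nested}
\operatorname{range}P_{j,l}\subseteq\operatorname{range}P_{i,k}\quad\text{for all $i,j$ and all }l<k.
\end{equation}

\emph{Step 2: the functions.} Let $\eta=-J_\lambda/(2N+4)>0$. Choose $C$ with $\|u_i\|^2-C\le H_{i,N}$ for all $i$. Let $U:E\to\br^n$ be a uniformly random linear isometry. For $l\in T_i^+$ and $v\in\br^n$ define
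\[
\sigma_{i,l}(v)=\max\Big\{\|v\|^2-C,\ \max_{k\in T_i^+,\,k\le l}\big(\ip{UP_{i,k}a_i}{v}-k\eta\big)\Big\}.
\]
The function
\[
\mathcal J(v_1,\ldots,v_K)=\sum_im_i\big(\|a_i\|^2+\|v_i\|^2+2\sigma_{i,N}(v_i)\big)-(1-\lambda)\|\bar v\|^2
\]
is strongly convex. Its minimizer $v^*$ satisfies $\mathcal J(v^*)\le\mathcal J(Uu_1,\ldots,Uu_K)\le J_\lambda$. Projecting all $v_i$ onto $U(E)$ does not increase $\mathcal J$. Hence each $v_i^*$ is the image under $U$ of a vector that depends on neither $U$ nor $n$. In particular, the numbers $t_i=\sigma_{i,N}(v_i^*)+\frac12\|v_i^*\|^2$ and the norm of $x^*:=\bar v^*$ are constants. Define
\begin{align*}
h_{i,l}(v)&=\sigma_{i,l}(v)+\frac\lambda{1-\lambda}\max\big\{0,\ \sigma_{i,l}(v)+\tfrac12\|v\|^2-t_i\big\},\\
f_{i,l}(x)&=L_i\min_v\big\{h_{i,l}(v)+\tfrac12\|x-v\|^2\big\}.
\end{align*}
Each $f_{i,l}$ is $L_i$ times a Moreau envelope. So it is convex, and its gradient $L_i(x-v)$, with $v$ the minimizer, is $L_i$-Lipschitz. Our instance is $f_i=f_{i,N}$.

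\emph{Step 3: the optimal value.} Optimality of $v^*$ gives $s_i:=(1-\lambda)x^*-v_i^*\in\partial\sigma_{i,N}(v_i^*)$. The two entries of the maximum in $h_{i,N}$ agree at $v_i^*$, so
\[
x^*-v_i^*=s_i+\frac\lambda{1-\lambda}(s_i+v_i^*)\in\partial h_{i,N}(v_i^*).
\]
Thus $\nabla f_i(x^*)=L_i(x^*-v_i^*)$. These gradients sum to zero, so $x^*$ minimizes $F$, and
\[
\frac{F(x^*)}\Lambda=\sum_im_i\big(\sigma_{i,N}(v_i^*)+\tfrac12\|x^*-v_i^*\|^2\big)
=\frac12\Big(\mathcal J(v^*)-\sum_im_i\|a_i\|^2-\lambda\|x^*\|^2\Big).
\]
From $h_{i,N}(v)\ge\ip{Ua_i}{v}-N\eta$ we get $f_i(y)/L_i\ge\ip{Ua_i}{y}-\frac12\|a_i\|^2-N\eta$. Consequently, for all $y$,
\begin{equation}\label{gap}
\frac{F(y)-F(x^*)}\Lambda\ge\frac\lambda2\|x^*\|^2+2\eta+\ip{U\bar a}{y}.
\end{equation}
From $h_{i,N}(v)\ge\|v\|^2-C$ we also get $F(y)/\Lambda\ge\|y\|^2/3-C$. Fix $A>\max_i\|a_i\|$. There is then a radius $R_0>0$, independent of $U$ and $n$, such that $\|v\|^2-C\ge A\|v\|$ for $\|v\|\ge R_0$, and such that
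\begin{equation}\label{goal}
\frac{F(y)-F(x^*)}\Lambda\ge\frac\lambda2\|x^*\|^2+\eta
\end{equation}
holds whenever $\|y\|\ge R_0$.

\emph{Step 4: what an algorithm can learn.} Fix an algorithm. Consider the \emph{ideal run}, in which the calls to $f_i$ in round $k$ are answered using $f_{i,k}$. Let $x$ be the point returned by such a call, and let $v=x-\nabla f_{i,k}(x)/L_i$. Declare the call \emph{bad} if $\|v\|<R_0$ and
\[
|\ip{U(P_{i,l}-P_{i,k})a_i}{v}|>\eta\quad\text{for some }l>k.
\]
Declare the output $y$ bad if $\|y\|<R_0$ and $|\ip{U\bar a}{y}|>\eta$.

By \eqref{nested}, $v$ is a function of the seed and of $UP_{i,k}$. Conditionally on these, $U(P_{i,l}-P_{i,k})a_i$ is uniform on a sphere of radius at most $A$ in a subspace of dimension at least $n-\dim E$. Similarly, $y$ depends on $U$ only through its restriction to $E_N^\perp$, whereas $\bar a\in E_N$. For a uniform unit vector $\xi\in\br^d$ and a fixed unit vector $e$, one has $\mathbb P(|\ip\xi e|>t)\le2\exp(-dt^2/2)$ \cite[Lemma 2.2]{Ball}. So the probability that some call or the output is bad is at most
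\[
2(KN^2M+1)\exp\Big(-\frac{(n-\dim E)\eta^2}{2A^2R_0^2}\Big).
\]
This tends to zero as $n\to\infty$, uniformly over algorithms.

If a call is not bad, then $\sigma_{i,N}(v)=\sigma_{i,k}(v)$. For $\|v\|\ge R_0$ both equal $\|v\|^2-C$. For $\|v\|<R_0$ the offsets ensure that no affine piece with index $l>k$ exceeds piece $k$. Hence $h_{i,N}(v)=h_{i,k}(v)$. Since $h_{i,N}\ge h_{i,k}$ everywhere, $v$ also attains the minimum that defines $f_i(x)$. Thus $f_i$ and $f_{i,k}$ have the same value and gradient at $x$, and $x$ solves the same equation $x+\gamma\nabla f_i(x)=z$. The ideal answer is therefore the true one.

If nothing is bad, induction over the calls shows that the true and ideal runs coincide. The output then satisfies \eqref{goal}, by \eqref{gap} or by the choice of $R_0$. Put $r^2=\|x^*\|^2+\eta/\lambda$, so that the right side of \eqref{goal} is $\lambda r^2/2+\eta/2$. Errors are nonnegative, so for large $n$ the expected error is at least $\lambda\Lambda r^2/2$. The same is then true for some fixed $U$. This proves the lemma for $R=r$. The rescaling $f_i\mapsto(R/r)^2f_i(r\,\cdot/R)$, which preserves $L_i$ and the oracle model, gives it for all $R>0$.
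\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $K\ge2$, and let $\Delta$ and $L_\star$ be given by \eqref{Lstar}. If $\Lmax\le\Lambda/2$, then for every $N\ge1$,
\[
\Err_N=\frac{\Lambda R^2}2\sin^2\frac\pi{4N+2}.
\]
If $\Lmax>\Lambda/2$, then
\[
\frac{L_\star R^2}2\sin^2\frac\pi{4N+2+2\Delta}\ \le\ \Err_N\ \le\ \frac{L_\star R^2}2\sin^2\frac\pi{4N-2},
\]
where the lower bound holds for $N\ge1$ and the upper bound for $N\ge3$.
\end{theorem}

\begin{proof}
The upper bounds are Theorems \ref{thm:trig} and \ref{thm:dom}. For the lower bounds put $\Gamma=1-\Delta^2$. We first choose unit vectors $e_i\in\br^2$ and numbers $\tau_i>0$ with
\begin{equation}\label{balance}
\sum_im_i\tau_ie_i=0,\qquad\sum_im_i\tau_i=\sum_im_i\tau_i^2=\Gamma,\qquad\|\bar e\|=\Delta.
\end{equation}
If $\Delta>0$, use \eqref{tau} and let $-e_1=e_2=\cdots=e_K$. If $\Delta=0$, let $\tau_i=1$, and let $j$ be the first index with $m_1+\cdots+m_j>1/2$. Each of the groups $\{i<j\}$, $\{j\}$ and $\{i>j\}$ has mass at most $1/2$. So these masses are the side lengths of a possibly degenerate triangle. Traverse the triangle, and give each group the direction of its side.

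Fix $0<\theta<\pi/(4N+2+2\Delta)$. Put $S=\sin^2\theta$ and $\delta=\pi/2-(2N+1)\theta$, so that $\delta>\Delta\theta$. Let
\[
\phi_k=\delta+2k\theta,\qquad s_k=\frac1{\sin\phi_k},\qquad d_k=\cot\phi_k-\cot\phi_{k+1}\quad(k<N),\qquad d_N=\cot\phi_N.
\]
The point $(\cot\phi_k,1)$ has norm $s_k$ and polar angle $\phi_k$. The law of cosines and $\phi_N=\pi/2-\theta$ give
\begin{equation}\label{cosine}
d_k^2=(s_{k+1}-s_k)^2+4Ss_ks_{k+1}\quad(k<N),\qquad d_N^2=Ss_N^2.
\end{equation}
Take $E_k=\br\times\br^2$ for $k<N$ and $E_N=\br$, and set
\begin{align*}
a_{i,k}&=\tau_i\sqrt{d_k}\,(0,e_i),&u_{i,k}&=\frac1{\sqrt{d_k}}\big(2\sqrt{s_ks_{k+1}},\ (s_{k+1}-s_k)e_i\big)\qquad(k<N),\\
a_{i,N}&=\tau_i\sqrt{d_N},&u_{i,N}&=-s_N/\sqrt{d_N}.
\end{align*}
By \eqref{balance} this is a configuration. For $k<N$ we have $\ip{a_{i,k}}{u_{i,k}}=\tau_i(s_{k+1}-s_k)$ and $\|a_{i,k}\|\|u_{i,k}\|=\tau_i(s_{k+1}+s_k)$. Also $\ip{a_{i,N}}{u_{i,N}}=-\tau_is_N$. It follows that $H_{i,k}=-\tau_is_0$ for all $k\le N$. Let
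\[
X=\sum_{k<N}\frac{4s_ks_{k+1}}{d_k}+\frac{s_N^2}{d_N},\qquad Y=\sum_{k<N}\frac{(s_{k+1}-s_k)^2}{d_k}.
\]
By \eqref{cosine}, $SX+Y=\sum_{k\le N}d_k=\cot\delta$. Moreover $\|a_i\|^2=\tau_i^2\cot\delta$, $\|u_i\|^2=X+Y$ and $\|\bar u\|^2=X+\Delta^2Y$. For $\lambda=\Gamma S$ we obtain
\begin{align*}
J_\lambda&=\Gamma\cot\delta+X+Y-\frac{2\Gamma}{\sin\delta}-(1-\Gamma S)(X+\Delta^2Y)\\
&=\Gamma\Big(S\Delta^2Y-2\tan\frac\delta2\Big)\le\Gamma\Big(\frac{\Delta^2\theta^2}\delta-\delta\Big)<0,
\end{align*}
where we used $Y\le\cot\delta\le1/\delta$. Lemma \ref{lem:hard} gives $\Err_N\ge\frac12L_\star R^2\sin^2\theta$. Now let $\theta$ increase to $\pi/(4N+2+2\Delta)$.
\end{proof}

The cyclic parameters are asymptotically optimal as well.

\begin{theorem}\label{thm:cyc}
In the cyclic model, $\displaystyle\lim_{N\to\infty}N^2\Err_N=\frac{\pi^2\nu}8\Lambda R^2$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorems \ref{thm:class} and \ref{thm:cycup}. For the lower bound, define a $B$-periodic sequence by setting, for $1\le j\le B$,
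\[
\omega_j=\frac{j(B-j)}2\quad\text{if }p=1,\qquad\omega_j=\frac B4+\frac{(j-1)(B-j)}2\quad\text{if }p\ge2.
\]
In both cases its mean over a period is $\nu$. Write $\omega_{i,k}=\omega_{k-b(i)}$. If $p\ge2$, choose unit vectors $e_i\in\br^2$ that sum to zero over each block. Define $A_{i,k}\in\br\times\br^2$ by
\[
A_{i,k}=\begin{cases}(0,\ \frac B2e_i),&p\ge2\text{ and }k\equiv b(i)\pmod B,\\(\omega_{i,k+1}-\omega_{i,k},\ 0),&\text{otherwise},\end{cases}
\]
and let $e=(1,0)$. These vectors have the following properties.
\begin{itemize}
\item $\sum_im_iA_{i,k}=0$ for all $k$, and $\ip{A_{i,k}}e=\omega_{i,k+1}-\omega_{i,k}$ for all $i,k$.
\item By \eqref{sums}, $\|A_{i,k}\|^2$ has mean $\nu$ over $i$, and also over a period in $k$.
\item $\ip{A_{i,k}}e-\|A_{i,k}\|=-2\omega_{i,k}$ for $k\in T_i$.
\end{itemize}

Fix $\delta\in(0,\pi/2)$. Let $\eta=(\pi/2-\delta)/N$, $\phi_k=\delta+k\eta$, $s_k=1/\sin\phi_k$ and $\lambda=\nu\eta^2$. Consider the configuration
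\begin{align*}
a_{i,k}&=\sqrt\eta\,s_kA_{i,k},&u_{i,k}&=e/\sqrt\eta-a_{i,k}\cos\phi_k\qquad(k<N),\\
a_{i,N}&=-\sqrt\eta\,\omega_{i,N},&u_{i,N}&=1/\sqrt\eta.
\end{align*}
We have $s_{j+1}-s_j=-\eta s_j^2\cos\phi_j+O(\eta^2)$. Summation by parts therefore gives, uniformly in $k\le N$,
\[
\sum_{j<k}\ip{a_{i,j}}{u_{i,j}}=s_k\omega_{i,k}-s_0\omega_{i,0}+\eta\sum_{j<k}s_j^2\cos\phi_j\,\big(\omega_{i,j+1}-\|A_{i,j}\|^2\big)+O(\eta).
\]
The factor in parentheses is periodic with mean zero, and $s_j^2\cos\phi_j$ is bounded and monotone. So the last sum is $O(1)$. For $k\in T_i$, the remaining term of $H_{i,k}$ equals $-s_k\omega_{i,k}+O(\eta)$. For $k=N$ it equals $-s_N\omega_{i,N}$, since $s_N=1$. Hence $H_{i,k}=-s_0\omega_{i,0}+O(\eta)$ for all $k\in T_i^+$. Consequently,
\begin{align*}
J_\lambda&=\sum_im_i\big(\|a_i\|^2+\|u_i-\bar u\|^2\big)+\lambda\|\bar u\|^2-2\nu s_0+O(\eta)\\
&=\nu\int_\delta^{\pi/2}\Big(\frac{1+\cos^2\phi}{\sin^2\phi}+1\Big)d\phi-\frac{2\nu}{\sin\delta}+O(\eta)=-2\nu\tan\frac\delta2+O(\eta).
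\end{align*}
This is negative for large $N$. By Lemma \ref{lem:hard}, $\liminf N^2\Err_N\ge\frac12\nu(\pi/2-\delta)^2\Lambda R^2$. Let $\delta\to0$.
\end{proof}

\section{Multiple splitting algorithms with inexact subproblems}\label{sec:inexact}
Exact proximal maps are not essential. The next result shows that local gradient steps approach the same guarantees, with a number of steps that is independent of the dimension and the instance.

\begin{theorem}\label{thm:grad}
Suppose that admissible parameters exist with $\lambda=\lambda_0$, and let $\lambda_1>\lambda_0$. Then there is an $N$-round algorithm that uses only gradient evaluations and has error at most $\frac12\lambda_1\Lambda\|x^*\|^2$. Its number $M$ of calls per function per round depends only on the parameters, the $m_i$ and $\lambda_1$.
\end{theorem}

\begin{proof}
Run Algorithm \ref{alg} with some $\lambda\in(\lambda_0,\lambda_1)$; the parameters remain admissible. On $Z$ we now have $q_k\ge(\lambda-\lambda_0)\|\bar u\|^2$. So a zero of $q_k$ in $Z$ has $\bar u=0$, and then $a_i=u_i=0$ whenever $c_{i,k}<1$. Only such indices occur in the linear part of $\Psi_k$. Thus \eqref{system} is solvable for arbitrary earlier vectors $g_{i,j},v_{i,j}$. Two solutions differ by a zero of $q_k$, so by \eqref{adm} they give the same points $z_{i,k}$ for $w_{i,k}>0$, and the same output. These points are therefore fixed linear combinations of the earlier $g_{i,j}$ and $v_{i,j}$.

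In the inexact run, obtain $x_{i,k}$ by $M-1$ gradient steps of length $1/\rho_{i,k}$, started at $0$, on
\[
x\mapsto\frac{\rho_{i,k}-1}{L_i}f_i(x)+\frac12\|x-z_{i,k}\|^2,
\]
and use the last call to evaluate $g_{i,k}$. This function is $1$-strongly convex and has a $\rho_{i,k}$-Lipschitz gradient. If $x'$ is its minimizer, then $\|x_{i,k}-x'\|\le\varepsilon_M\|x'\|$, where $\varepsilon_M=\max_{i,k}(1-1/\rho_{i,k})^{M-1}$.

Suppose that we add $L_i\ip{t_i}{\cdot}$ to each $f_i$, where $\bar t=0$. This leaves $F$ unchanged. By induction on $k$, in both the exact and the inexact run, it adds $(t_i,-t_i)$ to $(g_{i,k},v_{i,k})$ and to the solutions $(a_i^k,u_i^k)$ of \eqref{system}. So it adds $(\rho_{i,k}-1)t_i$ to $z_{i,k}$, and each subproblem changes only by a constant. The points $x_{i,k}$ and the output are thus unaffected, and we may assume that $\nabla f_i(x^*)=0$ for all $i$.

The proximal maps are then nonexpansive and fix $x^*$, and the maps $g_i$ are nonexpansive and vanish at $x^*$. Induction over the $N$ rounds gives a constant $C$, depending only on the parameters and the $m_i$, with the following property. The vectors $z_{i,k},x_{i,k},g_{i,k},y^N$ have norm at most $C\|x^*\|$ in both runs, and they differ between the runs by at most $C\varepsilon_M\|x^*\|$. Since $\|\nabla F(x)\|\le\Lambda\|x-x^*\|$, the two final errors differ by at most $C(C+1)\varepsilon_M\Lambda\|x^*\|^2$. Apply Theorem \ref{thm:class} to the exact run and take $M$ large.
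\end{proof}

\section{Conclusions}\label{sec:concl}
When no Lipschitz constant exceeds the sum of the others, the best possible guarantee for $N$ rounds of parallel splitting is exactly $\frac12\Lambda R^2\sin^2\frac\pi{4N+2}$. One proximal subproblem per function per round attains it. In high dimension, neither randomization nor subexponentially many local calls can improve it. With a dominant function, the complexity is governed by $4\Lmax(\Lambda-\Lmax)/\Lambda$ in place of $\Lambda$. In that case, and in the cyclic model, we have found the sharp leading constant but not a formula for every finite $N$. We also leave open whether the constant $1/2$ of Theorem \ref{thm:any} can be lowered to $\pi^2/32$ when $N$ is not known in advance.

\end{document}
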